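# The accuracy transition in local spectral approximation: an obstacle problem for the optimal eigenvalue error

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to polynomial factors, how accurately each eigenvalue of a self-adjoint operator in a band can be computed from a noisy autocorrelation signal of finite duration. The band contains finitely many eigenvalues with arbitrary positions and weights. The spectrum outside it is either absent or arbitrary and possibly unbounded; in the latter case we take the worst case over it. The optimal error is given by an obstacle problem for the half-Laplacian, up to a fixed power of the time–bandwidth product and the inverse minimal spacing. A regularized subspace method attains this error without knowing the number of eigenvalues. For regularly distributed eigenvalues of comparable weight, we obtain the transition at the critical density together with its exponent, and an integrated semicircle law where the density crosses that value linearly. For arbitrary spectra we also give a guaranteed lower bound on the number of spectral points in the band. The same weight matrix cannot certify a larger number, once the band is shrunk slightly and the noise level is raised by a polynomial factor.

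## 1. Introduction

In spectroscopy and in quantum computation, an operator is often accessible only through a signal $(\Psi,e^{itH}\Psi)$, known approximately and for a limited time. Subspace methods turn this signal into a matrix problem for the eigenvalues in a chosen band [3]. One would like to know which eigenvalues the data determine, and to how many digits.

Stroschein [1] gave a non-asymptotic error theory for such methods that covers unbounded operators, together with a lower bound on the dimension of the spectral subspace. Its main application [2] predicts a sharp transition. For a signal observed on $[-2T,2T]$, prolate filter diagonalization is accurate while an *effective spectral density* stays below $T/\pi$. Several questions remain open there. The bounds contain the smallest eigenvalue of a weight matrix, which is not estimated in terms of the density, and they require every eigenvalue in the band to be detected. The effective density is described only informally. It is also not known whether another method could pass the threshold or certify more eigenvalues.

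Super-resolution theory answers such questions in special geometries. These include separated frequencies [4, 5] and clusters of fixed size at small noise [6, 7]. Exponential rates for condition numbers of square Vandermonde matrices are found in [8]. These results do not treat a dense spectrum of which only a part can be resolved. The theory of noisy quantum subspace diagonalization [9, 10] gives error bounds mainly for the lowest eigenvalue.

Closest to our approach is Kuijlaars' description of the eigenvalues found by the Lanczos method [11], with its extensions such as [12]. It rests on the constrained equilibrium problem of Rakhmanov, Dragnev and Saff [13, 14], and we take from it the idea that a free boundary separates resolved from unresolved eigenvalues. That theory is asymptotic, assumes exact data, and concerns particular algorithms.

We prove a non-asymptotic law that includes noise and holds for all algorithms. Suppose the band contains finitely many eigenvalues $\lambda_j$ with weights $a_j$. Then the best possible error for $\lambda_j$ is
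$$\min\{1,\ a_j^{-1}e^{-2u(\lambda_j)}\},$$
where $u$ minimizes an explicit convex functional. This holds up to a fixed power of the time–bandwidth product and the inverse minimal spacing, and in the worst case over any spectrum outside the band. The noise is an upper obstacle for $u$, and the weights act as a lower one. For comparable weights and regularly distributed eigenvalues, the law shows that the transition of [2] is a limit of the data, and it identifies the effective density. A second theorem, with no assumption on the spectrum, gives a dimension bound of the kind introduced in [1] together with an approximate converse.

Section 2 fixes the setting and Section 3 states the error law. Section 4 presents the protocol and treats dimension detection. Section 5 concludes, and the longer proofs are in the appendix.

## 2. Problem description and notation

Let $H$ be self-adjoint with projection-valued measure $P^{(H)}$, let $\|\Psi\|\le1$, and put $\alpha(I)=(\Psi,P^{(H)}(I)\Psi)$. No moment of $\alpha$ is assumed finite. For a finite measure $\nu$ write $C_\nu(t)=\int e^{ixt}d\nu(x)$. The data are a measurable function $\tilde C$ and a number $0<\eta<1$ with
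$$|\tilde C(t)-C_\alpha(t)|\le\eta\qquad(|t|\le2T).\tag{2.1}$$
We shift and rescale so that the band is $J=(-1,1)$. Then $T$ is the time–bandwidth product, and we assume $T\ge1$. The letter $c$ and the symbol $O(\cdot)$ refer to absolute constants.

We use the rectangular filters of [3]. Let $\mathcal P_d$ denote the polynomials of degree at most $d$. For $n\ge1$ put
$$q_n(x)=\prod_{|l|\le n}\Big(x-\frac{\pi l}T\Big),\qquad \Theta_n(x)=\frac{\sin Tx}{q_n(x)},\qquad \mathcal F=\Theta_n\mathcal P_{2n},\qquad \mathcal F_0=\Theta_n\mathcal P_{2n-1}.$$
Both spaces increase with $n$, and $x\mathcal F_0\subset\mathcal F$. The trial vectors are $F(H)\Psi$ with $F\in\mathcal F$.

Each $F\in\mathcal F$ has the form $F(x)=\frac1{2T}\int_{-T}^Tf(t)e^{ixt}dt$ with a trigonometric polynomial $f$, and $F\in\mathcal F_0$ means $f(\pm T)=0$. We use the norm
$$\|F\|^2=\frac1{2T}\int_{-T}^T|f|^2dt=\frac T\pi\int_{\mathbb R}|F|^2dx .$$
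The Cauchy–Schwarz and Poincaré inequalities give, for real $x$ and $z$,
$$|F(x)|\le\|F\|,\qquad|F'(x)|\le T\|F\|,\qquad \|F\|\le\frac{2T}\pi\|(x-z)F\|\ \text{ if }F\in\mathcal F_0.\tag{2.2}$$

The *weight matrix* is the form
$$B_\alpha(F_1,F_2)=\int\overline{F_1}F_2\,d\alpha=\frac1{4T^2}\iint\overline{f_1(s)}f_2(t)\,C_\alpha(t-s)\,ds\,dt$$
on $\mathcal F$. We write $B[F]$ for $B(F,F)$. Replacing $C_\alpha$ by $\tilde C$ and taking the Hermitian part gives a computable form $\tilde B$ with
$$\|\tilde B-B_\alpha\|\le\eta.\tag{2.3}$$
Our upper bounds use only (2.3), so $\eta$ may also account for quadrature or sampling errors.

## 3. The error law

In this section the restriction of $\alpha$ to $J$ is $\mu=\sum_{k=1}^ma_k\delta_{\lambda_k}$ with all $a_k>0$. Fix $K\ge\max\{2,T\}$ such that the points $-1,\lambda_1,\dots,\lambda_m,1$ are at least $1/K$ apart. Put $L=\frac12\log(1/\eta)$. We consider two settings.

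- **(B) Unknown background.** The measure $\alpha$ is arbitrary outside $J$. We set $L_0=0$.
- **(F) Finite sum.** We have $\alpha=\mu$, all $|\lambda_k|\le\frac12$, and $T\ge c_1m$, with the absolute constant $c_1$ from the proof of Lemma A.1. We set $L_0=L$.

Every finite sum can be brought into the form (F) by widening the band by a factor $O(m)$. Since $m\le2K$, this replaces $K$ by at most a fixed power of $K$.

Let $I_k$ be the closed interval of length $\ell=K^{-3}$ centered at $\lambda_k$. Define
$$\rho=\frac1\ell\sum_k\mathbf 1_{I_k},\qquad\psi=\frac12\sum_k\log(1/a_k)\,\mathbf 1_{I_k}.$$
Let $X$ be the space of real functions in $H^{1/2}(\mathbb R)$ that vanish outside $J$. Let $u$ be the unique minimizer, over $v\in L_0+X$, of
$$\frac1{4\pi}\iint_{\mathbb R^2}\frac{(v(x)-v(y))^2}{(x-y)^2}\,dx\,dy-T\int_J\min\{v,L\}\,dx+\pi\int_J(v-\psi)_+\,\rho\,dx.\tag{3.1}$$
It is continuous. Put
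$$e_j=a_j^{-1}e^{-2u(\lambda_j)}.$$

**Theorem 3.1.** *There is an absolute constant $c$ such that the following holds in both settings and for every $j$.*

*(i) Suppose $e_j\le K^{-c}$. For all data satisfying (2.3), Algorithm 1 below, run with $n\ge T^2+1$ and grid spacing at most $1/(4K)$, returns a number $\tilde\lambda$ with*
$$|\tilde\lambda-\lambda_j|\le K^{c}e_j .$$

*(ii) There is a measure $\mu'=\sum_{k=1}^m a_k'\delta_{\lambda_k'}$ with $|\lambda_k'-\lambda_k|\le K^{-3}$ and $|a_k'/a_k-1|\le K^{-3}$ for all $k$, and*
$$\lambda_j'-\lambda_j\ge K^{-c}\min\{1,e_j\},$$
*that is indistinguishable from $\mu$ in the following sense. In (F), $|C_\mu-C_{\mu'}|\le\eta$ on $[-2T,2T]$. In (B), provided $\sum a_k\le\frac12$, adding mass outside $J$ completes $\mu$ and $\mu'$ to probability measures whose signals differ by at most $\eta$ on $[-2T,2T]$.*

By (ii), every method errs by at least $\frac12K^{-c}\min\{1,e_j\}$ on one of two inputs. This remains so if it is told $m$ and all positions and weights to the stated precision. The method in (i) is told none of this, and it does not need the other eigenvalues to be resolvable. The factor $K^c$ does not depend on $\eta$ or on the weights. The proof is in Sections A.1–A.5.

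To interpret $u$, let $\Lambda=(-d^2/dx^2)^{1/2}$. A filter $F\in\mathcal F$ with real zeros $t$ satisfies $\Lambda\log|F|=T-\pi\sum_t\delta_t$. It must place a zero at each competing eigenvalue near which $a_k|F|^2$ is large. It must also stay below $e^L$, or it amplifies the noise. The function $u$ is the largest logarithmic size compatible with these demands.

When the weights are comparable, only the density of states matters.

**Corollary 3.2.** *In setting (B), let $D\ge1$ and let $0\le\bar\rho\le K^3$ be measurable on $J$. Assume $a_k\ge K^{-D}$ for all $k$, and*
$$\Big|\#\{k:\lambda_k\le x\}-\int_{-1}^x\bar\rho\,\Big|\le D\qquad(x\in J).$$
*Then*
$$\log e_j=-2\bar u(\lambda_j)+O(D\log K).$$
*Here $\bar u\in X$ is the unique solution, with $\Lambda\bar u$ bounded in $J$, of the double obstacle problem in $J$*
$$0\le\bar u\le L,\qquad\Lambda\bar u\le T-\pi\bar\rho\ \text{ on }\{\bar u>0\},\qquad\Lambda\bar u\ge T-\pi\bar\rho\ \text{ on }\{\bar u<L\}.\tag{3.2}$$

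Up to factors $K^{O(D)}$, there are thus three regions. The optimal error is $\eta$ where $\bar u=L$, a fractional power of $\eta$ where $0<\bar u<L$, and $1$ where $\bar u=0$. Multiplying $T$, $\bar\rho$ and $L$ by a common factor multiplies $\bar u$ by that factor. The regions therefore separate sharply for dense spectra with $D\log K=o(T)$ and $L$ proportional to $T$.

For an open set $O\subset J$, let $G_Oh$ be the solution of $\Lambda v=h$ in $O$ that lies in the closure $X_O$ of $C_c^\infty(O)$ in $X$.

**Proposition 3.3.** *The solution of (3.2) has the following properties.*

*(i) Constant density. If $\bar\rho\equiv\rho_0$, then*
$$\bar u(x)=(T-\pi\rho_0)_+\int_{\max\{|x|,b\}}^1\sqrt{\frac{t^2-b^2}{1-t^2}}\,dt .$$
*If $T-\pi\rho_0\le L$, then $b=0$ and $\bar u=(T-\pi\rho_0)_+\sqrt{1-x^2}$. Otherwise $b\in(0,1)$ is fixed by $\bar u(0)=L$.*

*(ii) Linear crossing. Let $\bar\rho(x)=T/\pi+\kappa x$ with $0<\kappa\le T/\pi$, and put $b=\pi^{-1}\sqrt{\log(1/\eta)/\kappa}$. Then for $-\frac12\le x<1$,*
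$$\frac{\bar u(x)}L=\frac2\pi\int_{x/b}^\infty\sqrt{(1-t^2)_+}\,dt+O(b).$$

*(iii) Effective density. If $L\ge T$, then $\bar u(x)>0$ if and only if $\delta_{\rm eff}(x)<T/\pi$, where*
$$\delta_{\rm eff}(x)=\inf\Big\{\frac{G_O\bar\rho\,(x)}{G_O1\,(x)}:\ O\subset J\text{ open},\ x\in O\Big\}.$$

Part (i) gives the transition of [2] with its exponent. In (ii), the ratio $\bar u/L$ is the fraction of the digits of the data that carry over to the eigenvalue. When $b\ll1$ and $L\gg D\log K$, half of them carry over at the critical density. A positive fraction survives up to a distance of about $b$ into the supercritical region. Part (iii) shows that the effective density is a weighted mean of $\bar\rho$, minimized over all neighborhoods of $x$.

## 4. A subspace protocol and dimension detection

In this section $\alpha$ is arbitrary.

### 4.1. The protocol

We minimize residuals, following Davies and Plum [15], after shifting the weight matrix by the noise level.

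**Algorithm 1.** *Input:* $\tilde B$, $\eta$, and an equispaced grid on $[-1,1]$.

1. Put $B^\sharp=\tilde B+2\eta I$.
2. For each grid point $z$, find $F_z\in\mathcal F_0$ minimizing $B^\sharp[(x-z)F]$ subject to $B^\sharp[F]=1$. This is a definite generalized eigenvalue problem of size $2n$.
3. Put $\tilde\lambda_z=\operatorname{Re}B^\sharp(F_z,xF_z)$ and $r_z=B^\sharp[(x-\tilde\lambda_z)F_z]^{1/2}$. Discard $z$ if $r_z>1/(2T)$.
4. In order of increasing $r_z$, retain the interval $[\tilde\lambda_z-2r_z,\tilde\lambda_z+2r_z]$ if it is disjoint from those already retained. Return the retained intervals and their midpoints.

**Proposition 4.1.** *Assume (2.3).*

*(i) Every returned interval meets $\operatorname{supp}\alpha$, and hence the spectrum of $H$.*

*(ii) Let $\lambda\in\operatorname{supp}\alpha$ have distance at least $g$ from the rest of the support, where $0<g\le1/T$. Put*
$$\varrho^2=\min_{0\ne F\in\mathcal F_0}\frac{B^\sharp[(x-\lambda)F]}{B^\sharp[F]}.$$
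*If $14\varrho<g$ and some grid point lies within $g/4$ of $\lambda$, then a returned midpoint satisfies $|\tilde\lambda-\lambda|\le64\varrho^2/g$.*

Apart from noise, the numerator of $\varrho^2$ is the second moment about $\lambda$ of the error measure of [1], for a single trial vector.

*Proof.* The form $\mathcal N=B^\sharp-B_\alpha$ lies between $\eta I$ and $3\eta I$. By (2.2) and $12/\pi^2<(6/5)^2$,
$$\mathcal N[F]\le(6T/5)^2\,\mathcal N[(x-z)F]\qquad(F\in\mathcal F_0,\ z\in\mathbb R).\tag{4.1}$$
If $r_z\le1/(2T)$, this gives $B_\alpha[F_z]\ge\frac12$. Since $B_\alpha[(x-\tilde\lambda_z)F_z]\le r_z^2$, the support comes within $\sqrt2\,r_z$ of $\tilde\lambda_z$. This proves (i).

For (ii), note that $|x-\lambda|\le(x-\lambda)^2/g$ on the support. Together with (4.1) and Cauchy–Schwarz, this gives
$$|B^\sharp(F,(x-\lambda)F)|\le\tfrac6{5g}B^\sharp[(x-\lambda)F].$$
Let $z$ be a grid point with $|z-\lambda|\le g/4$. Then
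$$B^\sharp[(x-z)F]-(z-\lambda)^2B^\sharp[F]=B^\sharp[(x-\lambda)F]-2(z-\lambda)\operatorname{Re}B^\sharp(F,(x-\lambda)F)$$
lies between $\frac25$ and $\frac85$ times $B^\sharp[(x-\lambda)F]$. The function $F_z$ minimizes this expression among normalized $F$. Hence
$$r_z^2+(\tilde\lambda_z-\lambda)^2=B^\sharp[(x-\lambda)F_z]\le4\varrho^2 .$$
So $z$ is not discarded, and its interval meets a retained interval with data $(F,\tilde\lambda,r)$ and $r\le2\varrho$. That interval lies within $14\varrho$ of $\lambda$. By (i) it contains $\lambda$.

We finish with the argument of Temple and Kato. The rest of the support is at least $g/2$ from $\tilde\lambda$. Its mass under $|F|^2\alpha$ is therefore at most $4r^2/g^2\le\frac14$, so $\alpha(\{\lambda\})|F(\lambda)|^2\ge\frac14$. The identity $\operatorname{Re}B^\sharp(F,(x-\tilde\lambda)F)=0$ now yields
$$\tfrac14|\lambda-\tilde\lambda|\le2r^2/g+\tfrac65Tr^2\le16\varrho^2/g.\qquad\square$$

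### 4.2. Dimension detection

Define the *detected dimension* $m^*$ as the number of negative eigenvalues of the form
$$Q[F]=\tilde B[xF]-\tilde B[F]+\eta\big(\|xF\|^2+\|F\|^2\big)\qquad\text{on }\mathcal F_0 .$$

**Theorem 4.2.** *Assume (2.3), with any $n\ge1$ and any $\alpha$.*

*(i) The support of $\alpha$ has at least $m^*$ points in $J$.*

*(ii) For every $0<\varepsilon\le\frac12$ there is a finitely supported positive measure $\alpha'$, not necessarily normalized, that has at most $m^*$ atoms in $(-1+\varepsilon,1-\varepsilon)$ and satisfies*
$$\|B_{\alpha'}-\tilde B\|\le(T/\varepsilon)^c\,\eta .$$

For (i), observe that $Q[F]\ge\int(x^2-1)|F|^2d\alpha$. So $Q$ is nonnegative on the functions that vanish on $J\cap\operatorname{supp}\alpha$, and their codimension is at most the size of that set. Part (ii) is proved in Section A.7. It says that no rule using only $\tilde B$ can certify $m^*+1$ eigenvalues in the smaller band at the larger noise level. No gap is required, either in the spectrum or among the eigenvalues of $\tilde B$.

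*Remark 4.3.* For exact data, this count and its optimality go back to Lehmann [16]. Lower bounds on the model order from noisy matrices appear in [1, 17]. The structured approximation of positive Toeplitz matrices in [18] is related to (ii), but it is global and increases the number of frequencies by logarithmic factors.

## 5. Conclusion and outlook

For finitely many eigenvalues in a band, one convex problem relates observation time, noise, weights and spectral density to the attainable accuracy, up to a power of $K$. A subspace method with $O(T^2)$ trial vectors reaches this limit.

We have not optimized the exponent $c$. Theorem 3.1 is therefore informative when the errors in question span more than a fixed power of $K$. For clusters of fixed size the results of [6, 7] are more precise, and exponentially close eigenvalues make $K$ too large. Removing the dependence on the minimal spacing is a natural next step. Another is to extend Theorem 4.2(ii) from the weight matrix to the signal in the norm (2.1).

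## Appendix A. Derivations

### A.1. Preliminaries

We write $A\lesssim A'$ for $A\le K^cA'$, and $A\asymp A'$ if both $A\lesssim A'$ and $A'\lesssim A$. Since $K\ge2$, this notation absorbs absolute constants and fixed powers of $T$ and $m$.

Recall that $\Lambda v(x)=\frac1\pi\,\mathrm{p.v.}\!\int\frac{v(x)-v(y)}{(x-y)^2}dy$ is the derivative of the Hilbert transform of $v$. The first term of (3.1) is $\frac12(v-L_0,\Lambda(v-L_0))$, and this form is coercive on $X$. We use four standard facts.

**(P1) Maximum principle.** Let $w\in H^{1/2}(\mathbb R)$ and $d\ge0$. Suppose $w\le d$ outside $J$, $\Lambda w$ is bounded in $J$, and $\Lambda w\le0$ a.e. on $\{w>d\}$. Then $w\le d$. This follows by testing with $(w-d)_+\in X$.

**(P2) Green operator.** The operator $G=G_J$ has the kernel [19]
$$G(x,y)=\frac1\pi\operatorname{arcosh}\frac{1-xy}{|x-y|},$$
and $G1=\sqrt{1-x^2}$. The superlevel sets of $G(x,\cdot)$ are intervals, and
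$$0\le G(x,y)\le\frac1\pi\log\frac2{|x-y|},\qquad|\partial_xG(x,y)|\le\frac1{\pi|x-y|\sqrt{1-x^2}}.$$
Moreover $\|Gh\|_{C^{1/2}(\mathbb R)}\le c\|h\|_\infty$ [20, Proposition 1.1]. By the Plemelj–Privalov theorem, the Cauchy integral of $Gh$ has $C^{1/2}$ seminorm at most $c\|h\|_\infty$ on the closed upper half-plane.

**(P3) Phragmén–Lindelöf principle.** Consider a plane domain whose complement contains a segment. A subharmonic function on it that is bounded above, and has upper limit at most $d$ at every finite boundary point, is at most $d$.

**(P4) Quadrature** [21, Chapter 1]. Let a positive measure on $\mathbb R$ have infinite support and finite moments up to order $2M-2$. It has a family of $M$-point rules with positive weights that are exact on $\mathcal P_{2M-2}$. Their node sets are disjoint and cover all but $M-1$ real numbers.

### A.2. The minimizer

**Lemma A.1.** *The functional (3.1) has a unique minimizer $u$, with the following properties.*

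*(a) In $J$ we have $\Lambda u=T(1-\chi)-\pi\theta\rho$ with $0\le\chi,\theta\le1$. Here $\chi=0$ where $u<L$, $\theta=0$ where $u<\psi$, and $\theta=1$ where $u>\psi$.*

*(b) We have $u\le L$ and $\|u-L_0\|_{L^1}\le\pi T/2$, and $\Lambda u\le T$ outside $[-1,1]$. In (B), $0\le u\le T\sqrt{1-x^2}$ on $J$.*

*(c) The oscillation of $u$ on each $I_k$ is $O(\log K)$.*

*Proof.* The functional is strictly convex, continuous and coercive. Its last two integrands are convex and Lipschitz in $v$. The condition that zero lie in its subdifferential gives (a), and also $\chi=1$ where $u>L$. In particular $|\Lambda u|\le4K^3$ in $J$, so $u$ is continuous by (P2).

We have $\Lambda u\le0$ on $\{u>L\}$, so $u\le L$ by (P1).

In (B), $\Lambda u=T$ on $\{u<0\}$, so $u\ge0$. Also $u\le T\,G1$. The integral formula for $\Lambda$ shows that $\Lambda u\le0$ outside $[-1,1]$.

In (F), fix a function $\varphi\le0$ that is supported in $[-\frac14,\frac14]$, equals $\log|x|$ near $0$, and is smooth elsewhere. Then $\Lambda\varphi+\pi\delta_0$ is a bounded function. Let $c_1$ bound both this function and $\|\varphi\|_{L^1}$. The convolution $v=\varphi*\rho$ lies in $X$, and $\Lambda v\le c_1m-\pi\rho\le T-\pi\rho$ on $\mathbb R$. On $\{v>u-L\}$ we have $u<L$, so $\Lambda u\ge\Lambda v$ there. By (P1), $v\le u-L\le0$. This gives the $L^1$ bound. The functions $v$ and $u-L$ both vanish outside $J$, so the integral formula gives $\Lambda u\le\Lambda v\le T$ outside $[-1,1]$.

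For (c), write
$$u-L_0=G[T(1-\chi)]-\pi\sum_iG[\theta\rho\mathbf 1_{I_i}]$$
and apply (P2) on $I_k$. The first term oscillates by at most $cT\ell^{1/2}\le c$. The term $i=k$ has size $O(\log K)$. Each of the other terms, of which there are at most $2K$, has derivative $O(K^{3/2})$. Together they oscillate by $O(K^{5/2}\ell)=O(1)$. $\square$

For $\operatorname{Im}z>0$ put
$$\mathcal U(z)=L_0+\frac i\pi\int\frac{u(t)-L_0}{z-t}\,dt .$$
Its boundary values are $u+i\tilde u$, where $\tilde u'=\Lambda u$. By (b), $|\tilde u(x)|\le T/|x|$ for $|x|\ge2$. Define
$$U(x+iy)=\operatorname{Re}\mathcal U(x+i|y|)+T|y|,\qquad\Gamma=(\mathbb R\setminus J)\cup\{u=L\}.$$
Fix $\tau=K^{-c_0}$ with a sufficiently large absolute constant $c_0$. Then $20\tau\le\ell$ and $T\sqrt\tau\le1$, and by (P2),
$$|\mathcal U(z)-\mathcal U(z')|+T|z-z'|\le1\qquad\text{whenever }|z-z'|\le20\tau.\tag{A.1}$$

### A.3. An entire function of size $e^U$

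Both halves of Theorem 3.1 use the same function. We obtain it by rounding a distribution function to integers, a standard way of discretizing a logarithmic potential [22]. Put $n_0=\lceil T^2\rceil$, $M=2n_0+1$ and $z_0=\pi(n_0+1)/T$.

**Lemma A.2.** *Let $\lambda_k'\in I_k$ be arbitrary. There are a set $S\subset\{1,\dots,m\}$ and a monic polynomial $p$ of degree $M$ such that $E=e^{L_0}\Theta_{n_0}p$ has only simple real zeros. Its zero set is a disjoint union $\mathcal Z=\{\lambda_k':k\in S\}\cup Z$ with $z_0\in Z$, and:*

*(a) $a_ke^{2u(\lambda_k)}\gtrsim1$ for $k\in S$, and $a_ke^{2u(\lambda_k)}\lesssim1$ for $k\notin S$.*

*(b) The points of $Z$ and all the $\lambda_k'$ are at least $4\tau$ apart. Each point of $Z$ lies within $4\tau$ of $\Gamma$.*

*(c) $|E(z)|\asymp e^{U(z)}\min\{1,\operatorname{dist}(z,\mathcal Z)\}$ for all $z\in\mathbb C$.*

*Proof.* Put
$$\Sigma(x)=\frac{Tx-\tilde u(x)}\pi,\qquad\Sigma_1(x)=\int_{-\infty}^x\theta\rho,\qquad\Sigma_2=\Sigma-\Sigma_1 .$$
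By Lemma A.1, $\Sigma_2'=T\chi/\pi$ in $J$, and $\Sigma_2'\ge0$ outside $[-1,1]$. So all three functions are continuous and nondecreasing, and $d\Sigma_2$ is supported in $\Gamma$. Let $R=\pi(n_0+\frac12)/T$. Then $\pi T\le R\le8T$, and
$$|\Sigma(R)-\Sigma(-R)-M|\le2/\pi^2.\tag{A.2}$$

*Zeros at eigenvalues.* Across $I_k$ the function $\Sigma_1$ increases by at most $1$. Let $S$ be the set of $k$ for which $\lfloor\Sigma_1\rfloor$ increases across $I_k$. If $k\in S$, the increment of $\Sigma_1$ is positive, so $u\ge\psi$ somewhere in $I_k$. If $k\notin S$, the increment is less than $1$, so $u\le\psi$ somewhere in $I_k$. Lemma A.1(c) now gives (a).

*Other zeros.* For each integer $1\le i\le\Sigma_2(R)-\Sigma_2(-R)$, take the leftmost point where $\Sigma_2=\Sigma_2(-R)+i$. These points lie in $\Gamma\cap[-R,R]$ and are $20\tau$-separated by (A.1). If one lies within $4\tau$ of some $\lambda_k'$, move it away to distance $4\tau$.

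Together with the $\lambda_k'$ for $k\in S$, we now have between $M-2$ and $M$ points, by (A.2). Add at most two points of $[2,3]$ to make the number $M$. There is room to keep the separation, because $M=O(K^2)$ and $c_0$ is large. Let $p$ have these zeros. The remaining zeros of $E$ are the points $\pi l/T$ with $|l|>n_0$. This gives (b).

*Size.* Let $N_p$ and $N_q$ count the zeros of $p$ and $q_{n_0}$ in $(-\infty,t]$. On $[-R,R]$ we have
$$N_p=\Sigma-\Sigma(-R)+O(1),\qquad N_q=T(t+R)/\pi+O(1).$$
Outside this interval $N_p=N_q$. Hence $\Delta=N_p-N_q+\tilde u/\pi$ satisfies $|\Delta(t)|\le c\min\{1,R/|t|\}$.

For $z=x+iy$ with $y>0$, integration by parts and the conjugate Poisson formula give
$$\log\Big|\frac{p(z)}{q_{n_0}(z)}\Big|-\big(\operatorname{Re}\mathcal U(z)-L_0\big)=\int\frac{x-t}{|z-t|^2}\,\Delta(t)\,dt .$$
Let $y\ge\tau$. The range $|t-x|\le R$ contributes $O(\log(R/\tau))=O(\log K)$. The rest contributes at most $\|\Delta\|_{L^2}\sqrt{2/R}=O(1)$. Since $|\sin Tz|\asymp e^{Ty}$, we obtain (c) for $y\ge\tau$.

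For $0\le y\le\tau$ use
$$\frac{|E(x+iy)|^2}{|E(x+i\tau)|^2}=\prod_{t\in\mathcal Z}\frac{(x-t)^2+y^2}{(x-t)^2+\tau^2}.$$
The factor of a nearest zero is $\asymp\min\{1,\operatorname{dist}(z,\mathcal Z)\}^2$. By (b), the sum of $\tau^2/(x-t)^2$ over the other zeros is $O(1)$. Their product therefore lies between a positive absolute constant and $1$. Now (A.1) and symmetry in $y$ complete the proof. $\square$

### A.4. Proof of Theorem 3.1(i)

Apply Lemma A.2 with $\lambda_k'=\lambda_k$. If $c$ is large, $e_j\le K^{-c}$ forces $j\in S$. Since $n\ge n_0+1$, the function
$$F=\frac{E}{(x-\lambda_j)(x-z_0)}=e^{L_0}\,\Theta_{n_0+1}\,\frac{(x+z_0)\,p}{x-\lambda_j}$$
belongs to $\mathcal F_0$. By Lemma A.2(c),
$$|F(\lambda_j)|\gtrsim e^{u(\lambda_j)},\qquad|(x-\lambda_j)F(x)|\lesssim\frac{e^{u(x)}}{1+|x|}\quad(x\in\mathbb R).$$
Moreover $(x-\lambda_j)F$ vanishes at $\lambda_k$ for every $k\in S$. Therefore
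$$B^\sharp[(x-\lambda_j)F]\lesssim\sum_{k\notin S}a_ke^{2u(\lambda_k)}+e^{2L_0}\alpha(\mathbb R\setminus J)+\eta e^{2L}\lesssim1 .$$
On the other hand, $B^\sharp[F]\ge a_j|F(\lambda_j)|^2\gtrsim1/e_j$. Thus $\varrho^2\lesssim e_j$. For large $c$, Proposition 4.1(ii) applies with $g=1/K$ and gives the claim. $\square$

### A.5. Proof of Theorem 3.1(ii)

We first bound the sensitivity to $\lambda_j$ of any linear functional of the signal that is insensitive to everything else.

**Lemma A.3.** *Let $\lambda_k'\in I_k$. Let $\Phi$ be entire with $|\Phi(z)|\le\eta^{-1}e^{2T|\operatorname{Im}z|}$. In (B), assume also that $|\Phi|\le1$ on $\mathbb R\setminus J$. If*
$$a_k|\Phi(\lambda_k')|\le2\quad\text{and}\quad a_k|\Phi'(\lambda_k')|\le2\qquad\text{for all }k\ne j,$$
*then $a_j|\Phi'(\lambda_j')|\lesssim1/e_j$.*

*Proof.* Take $E$ from Lemma A.2. Put $E_*=E\,(z-z_0)/(z-\lambda_j')$ if $j\in S$, and $E_*=E$ otherwise. Let $\Omega=\{z:\operatorname{dist}(z,Z)>\tau\}$ and $P=\{\lambda_k':k\in S,\ k\ne j\}$. On $\overline\Omega$,
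$$|E_*(z)|\asymp e^{U(z)}\min\{1,\operatorname{dist}(z,P)\}.\tag{A.3}$$

In $\Omega$ the quotient $\Phi/E_*^2$ has at most double poles, located in $P$. Let $\lambda_k'\in P$. On the disc $|z-\lambda_k'|\le\tau$, the function $(z-\lambda_k')^2/E_*^2$ is holomorphic and has modulus $\lesssim e^{-2u(\lambda_k)}\lesssim a_k$. By Cauchy's estimate, its derivative at $\lambda_k'$ is also $\lesssim a_k$. So both coefficients of the principal part of $\Phi/E_*^2$ at $\lambda_k'$ are $\lesssim1$.

Let $\Pi$ be the sum of these principal parts. Then $|\Pi|\lesssim1$ at distance at least $\tau$ from $P$. The function $\Phi/E_*^2-\Pi$ is holomorphic in $\Omega$. It is bounded there, because $U\ge\min u+T|\operatorname{Im}z|$.

A point $z\in\partial\Omega$ lies within $5\tau$ of some $x_0\in\Gamma$. We claim that $|\Phi(z)|\le ce^{2u(x_0)}$. If $u(x_0)=L$, this follows from the growth assumption. Otherwise we are in (B), with $|x_0|\ge1$ and $u(x_0)=0$. On the plane slit along $\mathbb R\setminus J$ we have $\operatorname{Re}\sqrt{1-z^2}\ge|\operatorname{Im}z|$, so (P3) gives
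$$\log|\Phi(z)|\le2T\operatorname{Re}\sqrt{1-z^2}.$$
Within $5\tau$ of the slits the right side is $O(T\sqrt\tau)=O(1)$. This proves the claim.

By (A.1) and (A.3), $|\Phi/E_*^2-\Pi|\lesssim1$ on $\partial\Omega$, and by (P3) throughout $\Omega$. On the disc $|z-\lambda_j'|\le\tau$ this gives $|\Phi|\lesssim|E_*|^2\lesssim e^{2u(\lambda_j)}$. Cauchy's estimate finishes the proof. $\square$

The lemma holds uniformly in the positions $\lambda_k'$. This lets us turn it into a finite displacement.

Regard the continuous complex functions on $[-2T,2T]$ as a real vector space. Define the seminorm
$$\|C\|_\circ=\inf_\nu\big\{|\nu|(\mathbb R)+\eta^{-1}\|C-C_\nu\|_\infty\big\}.$$
In (B), $\nu$ ranges over the finite real measures on $\mathbb R\setminus J$. In (F), only $\nu=0$ is allowed. For $s\ge0$ and $\xi=(b_k,d_k)_{k\ne j}$, let $C_{s,\xi}$ be the signal of
$$\mu_{s,\xi}=a_j\delta_{\lambda_j+s}+\sum_{k\ne j}a_k(1+b_k)\delta_{\lambda_k+d_k}.$$
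Put $A=K^{c_2}\max\{1,1/e_j\}$, where $c_2>0$ exceeds the exponent in Lemma A.3. Minimize
$$\|C_{s,\xi}-C_\mu\|_\circ+|\xi|_1-As\qquad\text{over}\quad0\le s\le\frac\ell{4A},\quad|\xi|_1\le\frac\ell2 .$$
The minimum is at most $0$, so a minimizer satisfies
$$\|C_{s,\xi}-C_\mu\|_\circ+|\xi|_1\le\ell/4.\tag{A.4}$$
In particular, the constraint on $\xi$ is inactive. Let $\mu'=\mu_{s,\xi}$ at this minimizer, with atoms $\lambda_k'\in I_k$.

Suppose that $s<\ell/(4A)$. Then every direction $(1,\zeta)$ is admissible. The map $(s,\xi)\mapsto C_{s,\xi}$ is differentiable in the supremum norm, so minimality and the triangle inequality give
$$\|\partial_sC_{s,\xi}+\partial_\zeta C_{s,\xi}\|_\circ+|\zeta|_1\ge A\qquad\text{for all }\zeta .$$
Apply the Hahn–Banach theorem to the seminorm $C\mapsto\inf_\zeta(\|C+\partial_\zeta C_{s,\xi}\|_\circ+|\zeta|_1)$. We obtain a real linear functional $\phi$ with
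$$|\phi(C)|\le\|C\|_\circ,\qquad|\phi(\partial_\zeta C_{s,\xi})|\le|\zeta|_1,\qquad\phi(\partial_sC_{s,\xi})\ge A .$$

By the first inequality, $\phi(C)=\operatorname{Re}\int C\,d\omega$ for a complex measure $\omega$ on $[-2T,2T]$ of total variation at most $1/\eta$. So $\Phi(x)=\operatorname{Re}\int e^{ixt}d\omega(t)$ extends to an entire function with the growth required in Lemma A.3. In (B), the choice $\nu=\delta_x$ shows that $|\Phi(x)|\le1$ for real $x\notin J$. The second inequality gives $a_k|\Phi(\lambda_k')|\le1$ and $a_k(1+b_k)|\Phi'(\lambda_k')|\le1$ for $k\ne j$. The third gives $a_j\Phi'(\lambda_j')\ge A$, which contradicts the lemma.

Hence $s=\ell/(4A)\gtrsim\min\{1,e_j\}$. In (F), the theorem now follows from (A.4).

In (B), (A.4) and $\ell\le\frac18$ provide $\nu=\nu_+-\nu_-$ with $|\nu|(\mathbb R)\le\frac1{16}$ such that the signals of $\mu+\nu_+$ and $\mu'+\nu_-$ differ by at most $\eta/16$. Both measures have mass less than $1$. Evaluating at $t=0$ shows that their masses differ by at most $\eta/16$. Complete each to a probability measure by an atom at $x=2$. The signals then differ by at most $\eta/8$. $\square$

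### A.6. Proofs of Corollary 3.2 and Proposition 3.3

Write $h=T-\pi\bar\rho$. Let $\bar u$ minimize (3.1) over $X$, with $\bar\rho$ in place of $\rho$ and with $\psi=0$. The proofs of Lemma A.1(a) and (b) apply unchanged and give (3.2). If $v_1$ and $v_2$ both solve (3.2), then $\Lambda v_1\le h\le\Lambda v_2$ on $\{v_1>v_2\}$. So (P1) gives uniqueness.

*Proof of Corollary 3.2.* The integral of $\rho-\bar\rho$ over an interval $I\subset J$ has modulus at most $\min\{2D+2,\,K^3|I|\}$. By (P2), $\{G(x,\cdot)>s\}$ is an interval of length at most $4e^{-\pi s}$. Integrating over $s>0$ shows that $v=\pi G(\rho-\bar\rho)$ satisfies $|v|\le d$ for some $d=O(D\log K)$. Also $0\le\psi\le d':=\frac D2\log K$.

Put $w=u-\bar u+v$. Where $w>d+d'$ we have $u>\bar u+d'$, so $u>\psi$ and $\bar u<L$. There
$$\Lambda w\le(T-\pi\rho)-h+\pi(\rho-\bar\rho)=0 .$$
Where $w<-d$ we have $u<\bar u$, so $u<L$ and $\bar u>0$, and likewise $\Lambda w\ge0$. By (P1), $|u-\bar u|\le2d+d'$. Since $\log a_j=O(D\log K)$, the claim follows. $\square$

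*Proof of Proposition 3.3.* (i) If $h\le0$, the zero function solves (3.2). Let $h>0$. The function
$$ih\Big(1-\sqrt{\frac{z^2-b^2}{z^2-1}}\Big)$$
is holomorphic in the upper half-plane, is $O(z^{-2})$ at infinity, and has only inverse square root singularities. The real part of its boundary value is the derivative of the stated function $\bar u$, extended by zero. So the imaginary part is $\Lambda\bar u$. It equals $h$ for $b<|x|<1$ and is at most $h$ for $|x|<b$. This verifies (3.2).

(ii) Let $\sigma(x)=\frac{2L}\pi\int_{x/b}^\infty\sqrt{(1-t^2)_+}\,dt$. Then $\sigma'=-\pi\kappa\sqrt{(b^2-x^2)_+}$, and its Hilbert transform is
$$\Lambda\sigma=-\pi\kappa x+\pi\kappa\operatorname{sgn}(x)\sqrt{(x^2-b^2)_+}.$$
With $h=-\pi\kappa x$, this shows $\Lambda\sigma\le h$ where $\sigma>0$, and $\Lambda\sigma\ge h$ where $\sigma<L$.

Fix a smooth nondecreasing function $\zeta$ equal to $0$ on $(-\infty,-1]$ and to $1$ on $[-\frac12,\infty)$. Put $d=L\|\Lambda\zeta\|_\infty/(\pi\kappa)=O(b^2)$. We may assume $b+d\le\frac12$, since otherwise the claim is trivial. Define
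$$v_-(x)=\sigma(x+d)-L+L\zeta(x),\qquad v_+(x)=\sigma(x)-L+L\zeta(x+1).$$
Both have compact support and values in $[0,L]$, and $v_-\in X$. By the choice of $d$, $\Lambda v_-\le h$ where $v_->0$. In $J$ we have $v_+=\sigma$ and $\Lambda v_+\ge\Lambda\sigma$, because $\zeta(\cdot+1)$ is maximal there. So (3.2) and (P1) give $v_-\le\bar u\le v_+$. For $x\ge-\frac12$ these bounds differ by at most $\pi\kappa bd=O(bL)$.

(iii) Since $\bar u\le T\sqrt{1-x^2}<L$ for $x\ne0$, we have $\Lambda\bar u\ge h$ a.e. in $J$, with equality on $O_*=\{\bar u>0\}$. For any open $O$, testing with $(G_Oh-\bar u)_+\in X_O$ gives $G_Oh\le\bar u$. Both functions are continuous in $O$. The truncations $(\bar u-s)_+$ converge to $\bar u$ in $X$ as $s\downarrow0$, so $\bar u\in X_{O_*}$ and $\bar u=G_{O_*}h$. Thus $\bar u(x)>0$ exactly when $T\,G_O1(x)>\pi\,G_O\bar\rho(x)$ for some $O\ni x$. $\square$

### A.7. Proof of Theorem 4.2(ii)

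We plant small atoms where the signal is lost in the noise, pass to a quadrature rule, and then delete the nodes that represent the planted atoms.

Put $\beta=\alpha+4\eta\frac T\pi dx$. By (2.3),
$$Q[F]\le\int(x^2-1)|F|^2d\beta+\frac{\eta T}\pi\int(6-2x^2)|F|^2dx\le\int(x^2-1)|F|^2d\beta+8\eta T\max_{[-2,2]}|F|^2.\tag{A.5}$$
Give $\mathcal F_0$ the norm $|F|_*^2=\int(1+x^2)|F|^2d\beta$, which is at least $\eta\|F\|^2$. Let $k$ be its reproducing kernel. Set
$$A=\frac{32T}\varepsilon,\qquad d=\frac1{T\sqrt A},\qquad d_1=\frac{\varepsilon d}{40},\qquad A_1=\frac{320\,TA}d,\qquad A_2=\frac{A_1}{d_1^2}.$$

*Choice of points.* Choose a finite set $Y\subset[-2,2]$ that maximizes $\det(A\eta\,k(t,t'))_{t,t'\in Y}$, where the empty set has value $1$. A maximizer exists because $\mathcal F_0$ has finite dimension. Adding a point $x$ to a set multiplies this determinant by $A\eta\max|F(x)|^2$. Here the maximum is over $F$ that vanish on the set and have $|F|_*\le1$. Comparing $Y$ with the sets having one point more or one point less gives two facts.

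- If $F$ vanishes on $Y$, then $A\eta|F(x)|^2\le|F|_*^2$ on $[-2,2]$.
- For each $t\in Y$ there is $F_t\in\mathcal F_0$ with $F_t(t)=1$, $F_t=0$ on $Y\setminus\{t\}$, and $|F_t|_*^2\le A\eta$.

By (2.2), $|F_t|\le\sqrt A$ and $|F_t'|\le1/d$ on $\mathbb R$. So $Y$ is $d$-separated and $|Y|\le5/d$. Applying the first fact to $F-\sum_tF(t)F_t$ gives, for every $F\in\mathcal F_0$,
$$\max_{[-2,2]}|F|\le\frac{|F|_*}{\sqrt{A\eta}}+2\sqrt A\sum_{t\in Y}|F(t)| .$$
The last term of (A.5) is therefore at most $\frac\varepsilon2|F|_*^2+A_1\eta\sum_Y|F(t)|^2$. For $0<w\le1-\varepsilon/2$ we conclude that
$$Q[F]\le\Big(1+\frac\varepsilon2\Big)\int(x^2-w^2)|F|^2d\beta+A_1\eta\sum_{t\in Y}|F(t)|^2.\tag{A.6}$$

*Quadrature.* Put $\beta_Y=\beta+A_2\eta\sum_{t\in Y}\delta_t$, and apply (P4) to $\Theta_n^2\beta_Y$ with $2n+1$ nodes. For all but countably many $w$ there is a rule that has $w$ as a node and has no node at a zero of $\Theta_n$. Dividing its weights by $\Theta_n^2$ gives a positive measure $\beta'$ with $2n+1$ atoms and $B_{\beta'}=B_{\beta_Y}$ on $\mathcal F$.

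Choose such a $w\in[1-\varepsilon,1-\varepsilon/2]$ with $\big||t|-w\big|\ge d_1$ for all $t\in Y$. This is possible because the last condition excludes a set of measure at most $\varepsilon/4$. Let $Y_0=Y\cap(-w,w)$.

*Counting.* Consider on $\mathcal F_0$ the form
$$Q_w[F]=\int(x^2-w^2)|F|^2d\beta_Y=\int(x^2-w^2)|F|^2d\beta'.$$
The values at the $2n$ nodes other than $w$ are coordinates on $\mathcal F_0$. So the number of negative eigenvalues of $Q_w$ equals the number of nodes in $(-w,w)$.

For $t\in Y\setminus Y_0$ we have $A_2(t^2-w^2)\ge A_2d_1\ge A_1$. By (A.6), $Q\le(1+\varepsilon/2)Q_w$ on the functions that vanish on $Y_0$. Hence $\beta'$ has at most $m^*+|Y_0|$ nodes in $(-w,w)$.

*Deletion.* Let $t\in Y_0$. The function $(x-t)F_t$ vanishes on $Y$, and $(x-t)^2\le2(1+x^2)$. Therefore
$$\int(x-t)^2|F_t|^2d\beta'\le2A\eta,\qquad A_2\eta\le\int|F_t|^2d\beta'\le2A_2\eta .$$
So $\beta'$ has a node $y_t$ with $|y_t-t|\le\sqrt{2A/A_2}<d_1$. These nodes are distinct and lie in $(-w,w)$. Since $|F_t(y_t)|\ge1-d_1/d\ge\frac12$, each has weight at most $8A_2\eta$.

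Delete them from $\beta'$ and call the result $\alpha'$. It has at most $m^*$ atoms in $(-w,w)$. By (2.2), the weight matrix of a unit atom has norm at most $1$. Hence
$$\|B_{\alpha'}-\tilde B\|\le(5+9A_2|Y|)\,\eta\le(T/\varepsilon)^c\eta.\qquad\square$$
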